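# The Cost of Enforcing Subsumption in Knowledge Graph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

SimplE⁺ guarantees subsumptions by making entity embeddings non-negative and ordering relation embeddings element-wise. We ask what this guarantee costs on a knowledge graph that already obeys its taxonomy and already has a small SimplE embedding. We show that one subsumption between two relations can cost exponentially. There are graphs with $n$ tail entities that SimplE fits with size $O(\log^6 n)$, while SimplE⁺ needs size $\Omega(n/\log^3 n)$. This is nearly tight, since size $n+1$ always suffices. There are also graphs that SimplE fits with size 10 and for which SimplE⁺ needs unbounded size. An exponential cost cannot be avoided by any other model that is linear in the tail embedding. It arises as soon as the subproperty must score no higher than the superproperty on the known entities.

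---

A knowledge graph (KG) records facts as triples (head, relation, tail). Tensor factorization models compress a KG into short vectors and read the truth of a triple from a multilinear score. The length of the vectors matters: a model that spends a coordinate on every entity is a lookup table.

Many KGs come with subsumptions, such as "whoever captains a team plays for it". Fatemi, Ravanbakhsh and Poole (2019) required a model to respect such a rule for every legal entity embedding. They proved that ComplEx (Trouillon et al. 2016) and SimplE (Kazemi and Poole 2018) cannot do so, and introduced SimplE⁺, which can. Their size bound for full expressivity is essentially that of SimplE, which suggests that the guarantee is nearly free. However, such bounds concern the worst KGs, which neither model can compress.

This paper considers the KGs that can be compressed. *If a KG obeys a subsumption and SimplE fits it with short vectors, how long must the vectors be once the subsumption is built into the model?* We separate three requirements. Non-negativity alone costs at most a factor of four. Ordering the two scores on the known entities can cost exponentially, for SimplE⁺ and for every other model that is linear in the tail. Finally, even when a small non-negative model with ordered scores exists, extending the guarantee to all non-negative embeddings can force nearly one coordinate per tail.

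## Factorization and Embedding

**Nested worlds:** All our examples have two relations $r,s$ and the single subsumption $(h,r,t)\to(h,s,t)$. The entities are split into heads $\mathcal H$ and tails $\mathcal T$, and triples outside $\mathcal H\times\{r,s\}\times\mathcal T$ are false. We describe such a *nested world* by labels. We set $\psi_h(t)=1$ if both relations hold of $(h,t)$, $\psi_h(t)=0$ if only $s$ holds, and $\psi_h(t)=-1$ if neither holds.

**Fitting:** A model *fits* a world if true triples have positive scores and false triples have negative scores. The predicted probability is the sigmoid of the score.

### SimplE and SimplE⁺

A SimplE model of size $k$ gives each entity a head part $\mathbf e^+\in\mathbb R^k$ and a tail part $\mathbf e^-\in\mathbb R^k$, and gives each relation two vectors $\mathbf r^\pm\in\mathbb R^k$. As in Kazemi and Poole (2018), the score of $(h,r,t)$ is
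$$\tfrac12\big(\langle \mathbf h^+,\mathbf r^+,\mathbf t^-\rangle+\langle \mathbf t^+,\mathbf r^-,\mathbf h^-\rangle\big),\qquad \langle \mathbf x,\mathbf y,\mathbf z\rangle=\sum_\ell x_\ell y_\ell z_\ell .$$
SimplE⁺ requires non-negative entity embeddings. It enforces our subsumption through the element-wise constraint $\mathbf r^\pm\le\mathbf s^\pm$. We begin with three elementary constructions.

**Theorem 1 (Upper bounds).**

(a) *Let $\mathbf g_h,\mathbf y_t\in\mathbb R^m$. Suppose two polynomials in the $m$ products $g_h(i)y_t(i)$, used as the scores of $r$ and $s$, fit a nested world on $\mathcal H\times\mathcal T$. If they involve $k$ distinct monomials, then SimplE fits the world with size $k+1$. If the first polynomial never exceeds the second, the same holds for the SimplE scores.*

(b) *The scores of a SimplE model of size $k$ can be reproduced with non-negative entity embeddings of size $4k$.*

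(c) *SimplE⁺ fits every nested world, with $\mathbf r^\pm\le\mathbf s^\pm$, at size $|\mathcal T|+1$.*

**Proof.** In (a) and (c), set $\mathbf r^-=\mathbf s^-=0$.

(a) Use one coordinate per monomial. Put its value at $\mathbf g_h$ in $\mathbf h^+$, its value at $\mathbf y_t$ in $\mathbf t^-$, and its two coefficients in $\mathbf r^+$ and $\mathbf s^+$. Set $\mathbf h^-=\mathbf t^+=0$. Append a coordinate that is $1$ in every entity part and a small negative constant in $\mathbf r^+$ and $\mathbf s^+$.

(b) Write each entity coordinate as its positive part minus its negative part, and expand each product into four.

(c) Let $\mathbf t^-$ be the indicator vector of $t$, let $\mathbf h^+=\psi_h+\mathbf 1$, let $\mathbf h^-=\mathbf t^+=0$, and let $\mathbf r^+=\mathbf s^+=\mathbf 1$. Append a coordinate that is $1$ in every entity part, $-3/2$ in $\mathbf r^+$ and $-1/2$ in $\mathbf s^+$. ∎

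### Linear models

A *linear model* of dimension $K$ consists of vectors $\mathbf a_h,\mathbf b_h,\mathbf x_t\in\mathbb R^K$. The scores of $r$ and $s$ are
$$A(h,t)=\mathbf a_h\cdot\mathbf x_t,\qquad B(h,t)=\mathbf b_h\cdot\mathbf x_t .$$
SimplE and ComplEx of size $k$ are linear models of dimension $2k$. Neural models with a linear output layer are also covered, because we do not restrict how $\mathbf a_h$ and $\mathbf b_h$ are computed.

A linear model is *ordered* if $A\le B$ on $\mathcal H\times\mathcal T$. This corresponds to the weaker notion of subsumption discussed by Fatemi et al., which involves only known entities. It is *element-wise ordered* if $\mathbf x_t\ge0$ and $\mathbf a_h\le\mathbf b_h$ for all $h,t$. SimplE⁺ with its constraint is element-wise ordered. So is ComplEx-NNE+AER (Ding et al. 2018) when its constraints hold exactly.

One could ask only that predicted truth values obey the subsumption. If the legal embeddings form a convex set, this saves nothing.

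**Theorem 2 (Convex legal sets).** *Suppose a linear model fits a nested world. Let $X$ be a convex set containing every $\mathbf x_t$, such that $\mathbf a_h\cdot\mathbf x>0>\mathbf b_h\cdot\mathbf x$ holds for no $h\in\mathcal H$ and $\mathbf x\in X$. Then an ordered model of the same dimension fits the world. If $X$ is the non-negative orthant, this model can be taken element-wise ordered.*

**Proof.** Fix $h$. The convex set $\{(\mathbf a_h\cdot\mathbf x,\mathbf b_h\cdot\mathbf x):\mathbf x\in X\}$ misses an open quadrant. A separating line gives $\lambda,\lambda'\ge0$, not both zero, with $\lambda\,\mathbf a_h\cdot\mathbf x\le\lambda'\,\mathbf b_h\cdot\mathbf x$ on $X$. If both are positive, rescale $\mathbf a_h$ and $\mathbf b_h$ by them.

If $\lambda=0$, then $B(h,t)>0$ for all $t$. Replace $\mathbf b_h$ by a large multiple of itself or, for the orthant, by a large multiple of $\mathbf 1$. The case $\lambda'=0$ is symmetric. ∎

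**Forster's theorem:** We use the following result (Forster 2002). Suppose $n\ge K$ and every $K$ of the vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^K$ are linearly independent. Then for some invertible matrix $M$, the unit vectors $\mathbf u_t=M\mathbf x_t/\|M\mathbf x_t\|_2$ satisfy $\sum_t\mathbf u_t\mathbf u_t^{\top}=(n/K)I$.

## Effect of Ordering the Scores

**Theorem 3 (Ordered scores).** *For every integer $D\ge2$ there is a nested world with $2^{D^{O(1)}}$ entities that SimplE fits with size $D^{O(1)}$, such that every ordered linear model that fits it has dimension at least $2^D$.*

Steps 1–3 of the proof construct two quartic polynomials whose signs are nested for a reason that low-degree polynomials cannot exploit. Steps 4–6 turn them into a world, adapting the spherical averaging method of Bun and Juvekar (2026).

**Proof.** Write $X\lesssim Y$ if $X\le 2^{D^c}Y$ for an absolute constant $c$.

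*Step 1: a subsumption hidden in parities.* Let $L=4D+1$, $I_1=\{1,\dots,L\}$ and $I_2=\{L+1,\dots,2L\}$. Take real variables $\varepsilon_i,y_i,v_i,w_i$ for $i\le 2L$, and $z_l$ for $l\le L(L+1)/2$. Let $j$ be the number of variables, and put $N_a=\sum_{i\in I_a}(1-\varepsilon_i)/2$. Let $V\subseteq[-1,1]^j$ be the solution set of
$$
\begin{gathered}
\varepsilon_i^2=1,\qquad z_l^2=z_l,\qquad y_i^2+v_i^2=\varepsilon_iy_i,\\
w_i=y_i\ \ (i=1,L+1),\qquad w_i=w_{i-1}y_i\ \ (\text{other } i),\\
(N_1+1)N_2=2\textstyle\sum_l z_l .
\end{gathered}\tag{1}
$$
Put $\alpha=w_L$, $\beta=w_{2L}$ and $\chi_S(\varepsilon)=\prod_{i\in S}\varepsilon_i$. On $V$ we have $y_i=\varepsilon_iu_i$ with $u_i\in[0,1]$. Thus $\alpha$ and $\beta$, when nonzero, have signs $\chi_{I_1}$ and $\chi_{I_2}$. The last equation is solvable exactly when $(N_1+1)N_2$ is even, that is, when $\varepsilon$ lies in
$$\Omega=\{\varepsilon\in\{\pm1\}^{2L}:(\chi_{I_1},\chi_{I_2})\ne(1,-1)\}.$$
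Let $o$ be the unique point of $V$ with all $\varepsilon_i=u_i=1$.

For a polynomial $F$ of degree at most $D$, let $\bar F(\varepsilon,u)$ be its average over the finitely many points of $V$ with given $\varepsilon\in\Omega$ and $u$. Then
$$\bar F(\varepsilon,u)=\sum_{e\in\{0,\dots,D\}^{2L}}f_e(\varepsilon)\,\varepsilon^eu^e,\qquad \deg f_e\le2D. \tag{2}$$
To see this, consider one monomial. Each $w_i$ is a product of distinct $y$'s. Odd powers of $v_i$ average to zero, and $v_i^2=\varepsilon_iy_i-y_i^2$. A product of $d$ distinct $z$'s averages to a polynomial of degree $d$ in $\sum_l z_l$, and this sum is quadratic in $\varepsilon$. We fix an expansion (2) for each monomial and extend linearly. We regard $f_e$ as a function on all of $\{\pm1\}^{2L}$, with maximum absolute value $\|f_e\|$.

*Step 2: ordered polynomials are small.* Set
$$R=(D+1)^{2L},\qquad \Lambda=5R\,4^L,\qquad W=7L(D+1)^2,\qquad \eta=\tfrac12\Lambda^{-2WL}.$$

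**Claim 1.** *Let $F_1,F_2$ have degree at most $D$. Suppose that $\operatorname{sgn}(\alpha)F_1$, $\operatorname{sgn}(\beta)F_2$ and $F_2-F_1$ are at least $-1$ at all points of $V$ with $|\alpha|,|\beta|\ge2\eta$. Then $|F_1(o)|,|F_2(o)|\lesssim1$.*

Consider the three pairs $(F,S)=(F_1,I_1),(F_2,I_2),(F_2-F_1,\emptyset)$. If every $u_i\ge\Lambda^{-2W}$, then each pair satisfies $\chi_S\bar F\ge-1$ on $\Omega$. Call $\|f_e\|u^e$ the *size* of term $e$ in (2).

We first choose $u$ so that, in each nonzero expansion, the largest term is at least $\Lambda$ times every other. Take $u_i=\Lambda^{-2\omega_i}$ with independent uniform $\omega_i\in\{1,\dots,W\}$. The two largest terms have different exponents $a\ne b$ in some coordinate $i$. They are then the largest terms with $e_i=a$ and with $e_i=b$, respectively. For fixed $i,a,b$ and fixed other $\omega$'s, the ratio of these two maxima changes by a factor $\Lambda^{2(b-a)}$ with each increment of $\omega_i$. It therefore lies in $(1/\Lambda,\Lambda)$ for at most one value of $\omega_i$. The total failure probability is at most $3L(D+1)^2/W<1$, so a suitable $u$ exists.

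Let $T$ be the largest size in the three expansions, attained at exponent $e$. Suppose $T\ge\Lambda$. One expansion is the sum of the other two, so at least two of them have size at least $T/2$ at $e$. In both, $e$ is the largest term, and the other terms total at most $RT/\Lambda$. Consider either one, and let $U$ be the symmetric difference of $S$ and $\{i:e_i\text{ is odd}\}$. On $\Omega$,
$$\chi_Uf_e\ \ge\ -\frac{1+RT/\Lambda}{u^e}\ \ge\ -\frac{4R}{\Lambda}\|f_e\|\ =\ -\tfrac45\,4^{-L}\|f_e\| .$$

Suppose $|U\cap I_1|>2D$. Fix the signs on $I_2$ with $\chi_{I_2}=1$. All $2^L$ completions lie in $\Omega$, and $\chi_Uf_e$ sums to zero over them because $\deg f_e\le 2D$. Hence $|f_e|\le\frac45 2^{-L}\|f_e\|$ on the half-cube $\chi_{I_2}=1$. Since $\deg f_e^2<L$, this half-cube carries exactly half of $\sum_\varepsilon f_e^2$. Thus $\sum_\varepsilon f_e^2\le\frac{16}{25}\|f_e\|^2$, which is impossible.

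So $|U\cap I_1|\le2D$. Using the half-cube $\chi_{I_1}=-1$ gives $|U\cap I_2|\le2D$ in the same way. The two sets $S$ therefore differ in at most $4D<L$ elements of each $I_a$. But any two of $I_1,I_2,\emptyset$ differ on all of some $I_a$, a contradiction.

Hence $T<\Lambda$, and every $\|f_e\|\le\Lambda/u^e\lesssim1$. Evaluating (2) with all $\varepsilon_i=u_i=1$ proves the claim.

*Step 3: two nested quartics.* Let $Q$ be the sum of the squared residuals of the equations (1). Put $\tau=\eta/2^{L+3}$ and
$$p=2\alpha-\alpha^2-\eta-Q/\tau^2,\qquad q=2\beta+\beta^2+\eta+Q/\tau^2 .$$

**Claim 2.** *(i) No point of $\mathbb R^j$ has $p>0>q$.*

*(ii) Let $F_1,F_2$ have degree at most $D$. Suppose that $\operatorname{sgn}(p)F_1$, $\operatorname{sgn}(q)F_2$ and $F_2-F_1$ are at least $-1$ at all points of $[-2,2]^j$ with $|p|,|q|\ge\eta/2$. Then all their coefficients have absolute value $\lesssim1$.*

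For (i), $p>0>q$ implies $\alpha>\eta/2$, $\beta<-\eta/2$ and $Q<\tau^2$. Each equation in (1) then holds up to an error $\tau$. Round each $\varepsilon_i$ to $\pm1$ and each $z_l$ to $\{0,1\}$, moving them by at most $2\tau$. The last equation now has integer sides and error $O(L^2\tau)<1$. So it holds exactly, and the rounded $\varepsilon$ lies in $\Omega$.

The other equations give $|y_i|\le2$, $\operatorname{sgn}(\varepsilon_i)y_i\ge-2\tau$ and $|\alpha-\prod_{i\in I_1}y_i|\le2^L\tau$. Thus $\prod_{i\in I_1}y_i>2^L\tau$. Every factor then exceeds $2\tau$ in absolute value and has the sign of $\varepsilon_i$. This gives $\chi_{I_1}=1$. Likewise $\chi_{I_2}=-1$, contradicting membership in $\Omega$.

For (ii), take a point of $V$ with $|\alpha|,|\beta|\ge2\eta$. There $p,q$ have the signs of $\alpha,\beta$, and $|p|,|q|\ge\eta$. Their gradients on $[-2,2]^j$ have norm $\lesssim1$. So for some $\gamma_0\gtrsim1$ with $\gamma_0<1$, every translation $\gamma\in[-\gamma_0,\gamma_0]^j$ preserves these signs and keeps $|p|,|q|\ge\eta/2$. Claim 1, applied to the translated polynomials, gives $|F_1|,|F_2|\lesssim1$ on $o+[-\gamma_0,\gamma_0]^j$. Lagrange interpolation in each variable bounds the coefficients.

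*Step 4: the world.* Let $J=j+1$. For $\theta=(\theta_0,\theta')\in\mathbb R^J$, define the quartic forms $\tilde p(\theta)=\theta_0^4\,p(\theta'/\theta_0)$ and $\tilde q(\theta)=\theta_0^4\,q(\theta'/\theta_0)$. By Claim 2(i) and continuity, $\tilde p>0>\tilde q$ holds nowhere.

For $g,g'\in(S^{m-1})^J$, let $\theta(g,g')$ list the $J$ inner products of corresponding components. When $g,g'$ are independent and uniform, these inner products are independent. Each has density at most $\sqrt m$ and satisfies $\Pr[|\theta_a|>x]\le2\exp(-mx^2/2)$. Put $\Gamma=25(D+1)^2$. Choose $m=D^{O(1)}$, with $m\ge 2D+5$, so that
$$\Pr[\Gamma\|\theta\|_1>1/4]\le4^{-D}/16. \tag{3}$$

Let $\rho\gtrsim1$ be a small number, fixed in Step 6. Call $\theta$ *clear* if $|\tilde p(\theta)|,|\tilde q(\theta)|\ge\rho^4\eta/2$. In the variable corresponding to $z_1$, both forms are quartics with leading coefficient $\pm\tau^{-2}$. If $\theta$ is not clear, this variable is therefore within $\rho$ of one of eight complex roots. So
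$$\Pr[\theta\text{ is not clear}]\le16\rho\sqrt m. \tag{4}$$

For small $\zeta$, the sphere $S^{m-1}$ can be partitioned into $(O(1)/\zeta)^m$ cells of equal measure and diameter at most $\zeta$ (Feige and Schechtman 2002). Take the product partition of $(S^{m-1})^J$. Choose $\zeta\gtrsim1$ so that there are at least $4^D$ cells, and so that moving each coordinate of a clear $\theta\in[-1,1]^J$ by at most $2\zeta$ preserves the signs of $\tilde p$ and $\tilde q$.

Pick one head and one tail in each cell, with $\tilde p\tilde q\ne0$ on all head–tail pairs. A random choice achieves this. Let $r$ hold where $\tilde p>0$ and let $s$ hold where $\tilde q>0$. This is a nested world with $2^{D^{O(1)}}$ entities. By Theorem 1(a), SimplE fits it with size at most $(Jm)^4+1$.

*Step 5: averaged scores are smooth.* Suppose an ordered model of dimension $K$ fits the world, with $K+1<4^D$. Add a constant coordinate to make the inequality $A\le B$ strict. Perturb the $\mathbf x_t$ into general position and apply Forster's theorem. After a change of basis and positive rescalings, we may assume that the $\mathbf x_t$ are the unit vectors it provides and that $\|\mathbf a_h\|_2^2+\|\mathbf b_h\|_2^2=1$.

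Extend the embeddings to be constant on cells. Since $|A|,|B|\le1$,
$$\mathbb E|A|+\mathbb E|B|\ \ge\ \mathbb E(A^2+B^2)=\frac1{K+1}. \tag{5}$$
Let $H_A(\theta)$ and $H_B(\theta)$ be the rotation-invariant averages of $A$ and $B$ over pairs with inner products $\theta$. Then $H_A\le H_B$. For clear $\theta$, every value of $A$ being averaged has the sign of $\tilde p(\theta)$, and every value of $B$ has the sign of $\tilde q(\theta)$.

Let $G_{d,m}$ be the Gegenbauer polynomial of degree $d$ for $S^{m-1}$, normalized by $G_{d,m}(1)=1$. We use three standard facts (Atkinson and Han 2012, Chapter 2):

- Averaging over points at inner product $x$ multiplies spherical harmonics of degree $d$ by $G_{d,m}(x)$.
- $G_{d,m}'=\frac{d(d+m-2)}{m-1}G_{d-1,m+2}$. The factor is at most $d^2$.
- $G_{d,m}(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,X)^d$, where $X$ is one coordinate of a uniform point of $S^{m-2}$.

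Expand the embeddings in products of spherical harmonics. The first fact and Cauchy–Schwarz give
$$H_A(\theta)=\sum_{\mathbf d\in\mathbb N^J}c_{\mathbf d}\prod_aG_{d_a,m}(\theta_a),\qquad\sum_{\mathbf d}|c_{\mathbf d}|\le1 .$$
For $|x|\le\frac12$ and $1\le\nu\le\min(d,D+1)$, the other two facts give
$$|G^{(\nu)}_{d,m}(x)|\le d^{2\nu}\,\mathbb E\exp\!\big(-\tfrac38(d-\nu)Y\big)\le \exp(3\nu/8)\,(2\nu)^{2\nu}\,\mathbb E\,Y^{-2\nu}.$$
Here $Y$ has distribution $\mathrm{Beta}(b,\frac12)$ with $b=(m+2\nu-2)/2$, and the second inequality maximizes $d^{2\nu}\exp(-3dY/8)$ over $d$. Moreover,
$$\mathbb E\,Y^{-2\nu}=\prod_{i=1}^{2\nu}\frac{b+\frac12-i}{b-i}\le4^\nu .$$
Hence $|G^{(\nu)}_{d,m}(x)|\le(5\nu)^{2\nu}\le\Gamma^\nu$. The bound $\Gamma^\nu$ also holds for $\nu=0$ and for $\nu>d$.

We may therefore differentiate the series term by term up to order $D+1$. Let $A_e$ be the homogeneous part of degree $e$ in the Taylor expansion of $H_A$ at $0$. Then
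$$\Big|H_A(\theta)-\sum_{e\le D}A_e(\theta)\Big|\le(\Gamma\|\theta\|_1)^{D+1}\quad\text{on }[-\tfrac12,\tfrac12]^J. \tag{6}$$
The same holds for $H_B$ and its Taylor terms $B_e$.

*Step 6: the Taylor terms are negligible.* Assume $\rho\le1/8$. For $\lambda\in[1,2]$, consider the polynomials in $\theta'$
$$\sum_{e\le D}(\lambda\rho)^eA_e(1,\theta'),\qquad \sum_{e\le D}(\lambda\rho)^eB_e(1,\theta').$$
By (6), on $[-2,2]^j$ they are within $(4\Gamma J\rho)^{D+1}$ of the values of $H_A$ and $H_B$ at $\lambda\rho(1,\theta')$. This point is clear whenever $|p(\theta')|,|q(\theta')|\ge\eta/2$. After division by $(4\Gamma J\rho)^{D+1}$, the two polynomials thus satisfy Claim 2(ii).

Their coefficients are therefore $\lesssim\rho^{D+1}$ in absolute value. Interpolating in $\lambda$ shows that the coefficients of $A_e$ and $B_e$ are $\lesssim\rho^{D+1-e}\le\rho$. The hidden factors do not depend on $\rho$, $\zeta$ or the model. So we can fix $\rho\gtrsim1$ such that both Taylor polynomials have absolute value at most $4^{-D}/8$ on $[-1,1]^J$, and the right side of (4) is at most $4^{-D}/16$.

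For clear $\theta$ we have $\mathbb E[\,|A|\mid\theta\,]=|H_A(\theta)|$. Combining (3), (4) and (6),
$$\mathbb E|A|\le\tfrac18 4^{-D}+\tfrac184^{-D}+4^{-D-1}=\tfrac124^{-D}.$$
The same holds for $B$. Now (5) gives $K+1\ge4^D$, a contradiction. Thus $K\ge4^D-1\ge2^D$. ∎

By Theorem 2, replacing the non-negative orthant with another convex set of legal embeddings cannot remove this cost.

## Effect of Element-wise Constraints

Suppose now that a small ordered model exists. By Theorem 1(b), its entity embeddings can be made non-negative. We show that the remaining step to SimplE⁺ can still destroy almost all compression.

For an element-wise ordered model that fits a nested world, fix a head $h$ and write
$$C(t)=\tfrac12(\mathbf a_h+\mathbf b_h)\cdot\mathbf x_t,\qquad \Delta(t)=\mathbf d_h\cdot\mathbf x_t,\qquad \mathbf d_h=\tfrac12(\mathbf b_h-\mathbf a_h)\ge0 .$$
Let $Z_h=\{t:\psi_h(t)\ne0\}$. Fitting means that
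$$\psi_h(t)C(t)>\Delta(t)\ \text{ on }Z_h,\qquad |C(t)|<\Delta(t)\ \text{ off }Z_h. \tag{7}$$

Both constructions below use labels $\psi_h(t)=\psi(\mathbf g_h\cdot\mathbf y_t)$ with $\mathbf g_h,\mathbf y_t\in\mathbb R^m$, where
$$\psi(w)=\operatorname{sgn}(w)\ \text{ if }|w|<\delta,\qquad\psi(w)=0\ \text{ otherwise}.$$
If no inner product $w$ equals $0$ or $\pm\delta$, then the scores $\delta w-w^2\le\delta w+w^2$ fit these labels. Theorem 1(a) gives an ordered SimplE model of size $\binom{m+2}2$.

### KGs that need nearly one-hot embeddings

**Theorem 4 (Element-wise order).** *For all large $n$ there is a nested world with $n$ tails and $n^2$ heads that an ordered SimplE model of size $O(\log^6n)$ fits, such that every element-wise ordered model that fits it has dimension $\Omega(n/\log^3n)$.*

**Proof.** Let $\delta=1/(200\ln n)$ and $\sigma=\lceil1000\ln n/\delta\rceil$. For some $m=O(\sigma\log n)=O(\log^3n)$, there are vectors $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^m$ such that the Gram matrix of any $\sigma$ of them has all eigenvalues in $[1,2]$. This is the restricted isometry property with constant $1/3$, rescaled (Baraniuk et al. 2008). These vectors are the tails, and the upper bound follows.

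Let $\mathbf g$ be a standard Gaussian vector and put $w_t=\mathbf g\cdot\mathbf y_t$. For $|S|\le\sigma$, the vector $(w_t)_{t\in S}$ is distributed as $\mathbf w'+\mathbf z$. Here $\mathbf z$ is standard Gaussian, and $\mathbf w'$ is an independent centered Gaussian with covariance at most $I$.

*Step 1: the slab meets each fixed block.* For $|S|=\sigma$, we claim that
$$\Pr\big[\#\{t\in S:|w_t|<\delta\}<\delta\sigma/50\big]\le2n^{-5}. \tag{8}$$
Since $\mathbb E\exp(\|\mathbf w'\|_2^2/4)\le2^{\sigma/2}$, we have $\|\mathbf w'\|_2^2\le2\sigma$ except with probability $(2/e)^{\sigma/2}\le n^{-5}$. In that case at least $\sigma/2$ coordinates satisfy $|w'_t|\le2$. Given $\mathbf w'$, each of them independently has $|w'_t+z_t|<\delta$ with probability at least $\delta/12$. By the Chernoff bound, fewer than $\delta\sigma/48$ do so with probability at most $e^{-\delta\sigma/192}\le n^{-5}$.

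*Step 2: the labels are close to unbiased noise.* We construct a function $\phi$ with $|\phi-\psi|\le\delta/600$ such that, for every unit vector $\mathbf v\in\mathbb R^n$,
$$\Pr\Big[\Big|\sum_tv_t\phi(w_t)\Big|>13\sqrt{\ln n}\Big]\le3n^{-5}. \tag{9}$$
The Fourier transform $\hat\psi(\xi)=-2\mathrm i\int_0^\delta\sin(\xi w)\,dw$ satisfies $|\hat\psi(\xi)|\le\delta^2|\xi|$. Put $\xi_0=\sqrt{2\ln n}$ and
$$\phi(w)=\psi(w)-\frac1{2\pi}\int_{-\xi_0}^{\xi_0}\hat\psi(\xi)e^{\mathrm i\xi w}\,d\xi .$$
Then $\phi$ is real, $|\phi-\psi|\le\delta^2\ln n/\pi\le\delta/600$, and $|\phi|\le2$. For every real $u$ and a standard Gaussian $z$,
$$|\mathbb E\,\phi(u+z)|\le\frac1{2\pi}\int_{|\xi|>\xi_0}\delta^2|\xi|e^{-\xi^2/2}\,d\xi\le\frac1n .$$
Conditioning on $\mathbf w'$ gives $|\mathbb E\prod_{t\in S}\phi(w_t)|\le n^{-|S|}$ whenever $|S|\le\sigma$.

Given $\mathbf g$, draw independent signs $\varepsilon_t$ with means $\phi(w_t)/2$. Let $q$ be an even integer in $[5\ln n,5\ln n+2]$, so that $q\le\sigma$. On the cube $\{\pm1\}^n$, expand $(\mathbf v\cdot\varepsilon)^q=\sum_{|S|\le q}c_S\chi_S(\varepsilon)$. This function is non-negative, so $|c_S|\le c_\emptyset$. Khintchine's inequality gives $c_\emptyset\le q^{q/2}$. By Jensen's inequality,
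$$\mathbb E\Big(\tfrac12\sum_tv_t\phi(w_t)\Big)^q\le\mathbb E(\mathbf v\cdot\varepsilon)^q\le q^{q/2}(1+1/n)^n\le e\,q^{q/2}.$$
Markov's inequality at the threshold $e\sqrt q$ proves (9).

*Step 3: choosing the heads.* Fix a $1/\sqrt n$-net of the unit sphere of $\mathbb R^n$ with at most $(3\sqrt n)^n\le n^n$ points. A *test* consists of $n$ net vectors and $n$ orderings of the tails. There are at most $n^{2n^2}$ tests. Cut each ordering into consecutive blocks of $\sigma$ tails, possibly followed by a shorter block. We say that $\mathbf g$ *passes* the test if

- $|\sum_tv_t\phi(w_t)|\le13\sqrt{\ln n}$ for each of its net vectors $\mathbf v$, and
- each full block contains at least $\delta\sigma/50$ tails with $|w_t|<\delta$.

By (8) and (9), a random $\mathbf g$ fails a given test with probability at most $3n^{-4}+2n^{-3}/\sigma\le n^{-3}$. Draw $n^2$ independent heads. The probability that all of them fail some common test is at most $n^{2n^2}n^{-3n^2}<1$. So we can fix heads such that every test is passed by one of them, and no inner product equals $0$ or $\pm\delta$.

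*Step 4: the test associated with a model.* Take an element-wise ordered model of dimension $K$ that fits this world. We may assume $K\le n/(2\sigma)$, since otherwise we are done. Perturb the $\mathbf x_t$ to be positive and in general position. Then divide each by $\|M\mathbf x_t\|_2$, with $M$ from Forster's theorem. The model still fits and is still element-wise ordered.

The functions $t\mapsto\mathbf c\cdot\mathbf x_t$ form a subspace of $\mathbb R^n$. The orthogonal projection onto it is $\Pi_{tt'}=(K/n)\,\mathbf u_t\cdot\mathbf u_{t'}$. The entries of $\Pi$ have absolute value at most $K/n$, and its rows have norm $\sqrt{K/n}$. In particular, each coordinate function $f_\ell(t)=x_t(\ell)$ satisfies $\|f_\ell\|_\infty\le(K/n)\|f_\ell\|_1$.

Form a test from the net vectors nearest to the normalized rows of $\Pi$, and from the orderings by decreasing $f_\ell$, repeated as needed. Let $h$ be a head that passes it.

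*Step 5: two estimates for one correlation.* In the ordering for $f_\ell$, the first block carries at most half of $\|f_\ell\|_1$. Each full block has at least $\delta\sigma/50$ elements of $Z_h$, and its values of $f_\ell$ are at least those in the next block. Hence
$$\sum_{t\in Z_h}f_\ell(t)\ge\frac{\delta}{100}\|f_\ell\|_1 .$$
Since $\Delta$ is a non-negative combination of the $f_\ell$, it satisfies the same inequality. By (7),
$$\psi_h\cdot C=\sum_{Z_h}|C|\ge\sum_{Z_h}\Delta\ge\frac\delta{100}\sum_{\mathcal T}\Delta\ge\frac{\delta}{100}\sum_{\mathcal T\setminus Z_h}|C| .$$
Thus $\psi_h\cdot C\ge(\delta/200)\|C\|_1$. Also $C\ne0$, because $Z_h$ is nonempty.

On the other hand, let $\phi_h(t)=\phi(\mathbf g_h\cdot\mathbf y_t)$. Since $\|\phi_h\|_2\le2\sqrt n$ and $h$ passes the test,
$$\|\Pi\phi_h\|_\infty\le\sqrt{K/n}\,\big(13\sqrt{\ln n}+2\big).$$
As $\Pi C=C$,
$$\psi_h\cdot C=(\psi_h-\phi_h)\cdot C+(\Pi\phi_h)\cdot C\le\Big(\frac\delta{600}+15\sqrt{\frac{K\ln n}n}\Big)\|C\|_1 .$$
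Comparing the two estimates gives $K\ge\delta^2n/(4500^2\ln n)=\Omega(n/\log^3n)$. ∎

By Theorem 1(c), this bound is tight in the number of tails up to a factor $O(\log^3n)$.

The theorem also applies to subclasses. Read the tails as $n$ individuals, and each head $h$ as a pair of classes $\{t:\psi_h(t)=1\}\subseteq\{t:\psi_h(t)\ge0\}$. The score of $(t,c,\mathit{true})$ is linear in the embedding of $t$. So SimplE⁺ needs a size nearly linear in the number of individuals, even for a taxonomy made of disjoint pairs of classes.

### KGs with constant-size embeddings

The next example is explicit. It shows that no function of the SimplE size bounds the SimplE⁺ size.

**Theorem 5 (Unbounded cost).** *For every large power of four $n$ there is a nested world with $n$ tails and $O(n^2)$ heads that an ordered SimplE model of size $10$ fits, such that every element-wise ordered model that fits it has dimension greater than $\frac1{30}\log_2n$.*

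**Proof.** Let $N=\sqrt n$. The tails are the grid points $(i,j)\in\{0,\dots,N-1\}^2$. A line with parameters $(\alpha,\beta)\in[0,1]\times[-N,N]$ gives the labels $\psi(j-\alpha i-\beta)$, with $\delta=\frac12$. The labels are constant on the open cells of an arrangement of $3n$ lines in this parameter rectangle. Take one head from each of the $O(n^2)$ cells. Here $m=3$, so the SimplE size is $10$.

*Step 1: a random head.* Draw $(\alpha,\beta)$ uniformly and let $h$ be the head of its cell. The set $Z_h$ has at most one point in each column. Each tail lies in $Z_h$ with probability $1/(2N)$, so $\mathbb E|Z_h|=N/2$.

Take distinct tails $t,t'$ with $t-t'=(a,b)$. If $a\ne0$, then
$$\Pr[t,t'\in Z_h]=\frac1{2N}\int_0^1\max(0,1-|b-\alpha a|)\,d\alpha\le\frac1{2N|a|}. \tag{10}$$
Let $R(u)=\int\psi(w)\psi(w-u)\,dw$. This function is even, vanishes for $|u|\ge1$, and has integral zero. So its integral between any two integers is zero, and
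$$\mathbb E\,\psi_h(t)\psi_h(t')=\frac1{2N}\int_0^1R(b-\alpha a)\,d\alpha=0 .$$
This also holds for $a=0$, where $R(b)=0$. Thus, for every $f\in\mathbb R^n$,
$$\mathbb E(\psi_h\cdot f)^2=\|f\|_2^2/(2N). \tag{11}$$

*Step 2: boxes.* Consider a set of $2^H$ points with $d$ linear orders, and put $\kappa(H,d)=\sum_{i\le d}\binom Hi$. There is a family of subsets such that each point lies in at most $\kappa(H,d)$ members, and each intersection of $d$ prefixes, one per order, is a disjoint union of at most $\kappa(H,d)$ members.

This is the range tree construction. For $H=0$ or $d=0$, take the whole set. Otherwise split the set into halves by the last order. Take the families of both halves for all $d$ orders, and the family of the lower half for the first $d-1$ orders. A prefix of the last order either lies in the lower half or contains it. Both counts are therefore at most $\kappa(H-1,d)+\kappa(H-1,d-1)=\kappa(H,d)$.

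Now take an element-wise ordered model of dimension $K$ that fits the world. Perturb it so that all $\mathbf x_t$ and $\mathbf d_h$ are positive. For a head $h$, assign each tail $t$ to the first index $\ell$ maximizing $d_h(\ell)x_t(\ell)$. The tails assigned to $\ell$ form an intersection of prefixes in the $K-1$ orders given by the ratios $x_t(\ell')/x_t(\ell)$. These orders do not depend on $h$.

Apply the construction for every $\ell$ and call the resulting sets *boxes*. Put $J=K\,\kappa(\log_2n,K-1)$. Each tail lies in at most $J$ boxes. Each head *uses* at most $J$ boxes, which partition $\mathcal T$.

*Step 3: anchors.* In a box $S$ with index $\ell$, choose among the vectors $\mathbf x_t/x_t(\ell)$ a basis of their span with maximum volume. Call the corresponding tails $t_1,t_2,\dots$ the *anchors* of $S$. There are at most $K$ of them. By Cramer's rule, the coefficients $f_{S,i}(t)$ of $\mathbf x_t/x_t(\ell)$ in this basis lie in $[-1,1]$. Set $f_{S,i}=0$ outside $S$.

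Suppose $h$ uses $S$, and put $C'(t)=C(t)/(d_h(\ell)x_t(\ell))$. On $S$ we have $C'=\sum_iC'(t_i)f_{S,i}$. By (7), $\psi_hC'>1$ on $S\cap Z_h$ and $|C'|<K$ on $S\setminus Z_h$. So if no anchor of $S$ lies in $Z_h$, then
$$|S\cap Z_h|\le K\sum_i|\psi_h\cdot f_{S,i}| .$$

*Step 4: counting $Z_h$.* Over all boxes, $\sum_{S,i}\|f_{S,i}\|_2^2\le JKn$. By Cauchy–Schwarz and (11), the used boxes with no anchor in $Z_h$ contribute at most
$$K\sqrt{JK}\sqrt{JKn/(2N)}\le JK^2\sqrt N$$
to $\mathbb E|Z_h|$.

In every other used box, select an anchor in $Z_h$. The points of $Z_h$ within $\sqrt N$ columns of their selected anchor number at most $3J\sqrt N$. For the remaining points, sum (10) over all boxes, their members and their anchors. They contribute at most $nJK/(2N\sqrt N)=JK\sqrt N/2$ in expectation.

Altogether $N/2\le5JK^2\sqrt N$, so $JK^2\ge n^{1/4}/10$. If $K\le\frac1{30}\log_2n$, the entropy bound for binomial sums gives $J\le Kn^{0.22}$. This is a contradiction for large $n$. ∎

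## Related Work

We group earlier work by the quantity it controls. To our knowledge, none of it separates the size needed to fit a given KG from the size needed to fit it while enforcing one subsumption.

**Enforcing rules by construction.** Demeester, Rocktäschel and Riedel (2016) combine non-negativity with element-wise order for embeddings of entity pairs. Ding et al. (2018) and Fatemi et al. (2019) do so for entity embeddings. Gutiérrez-Basulto and Schockaert (2018) study which rules convex regions can represent, including worst-case dimensions. Bourgaux et al. (2024) observe that a method may be fully expressive, and may capture a pattern, without doing both in one model. In our setting both can be done at once, by Theorem 1(c), and the issue is the size.

**Dimension needed for a given KG.** Wang, Gemulla and Li (2018) give sufficient sizes for bilinear models. Badreddine, van Krieken and Serafini (2026) bound the dimension of every linear model from below by the sign-rank of the KG. Lienkaemper (2023) bounds monotone rank using sign-ranks of associated matrices. The sign-rank of a KG cannot detect the cost studied here, since it is at most twice the SimplE size.

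**Sign-rank of intersections.** The closest technical precedent is Bun and Juvekar (2026), who show that intersecting two sign matrices can increase sign-rank exponentially. Averaging over products of spheres, exploiting the parity of lowest-order Taylor terms, rescaling near the origin and concluding with Forster's theorem all follow their proof. Their two tests take all four combinations of signs. In a nested world one combination is absent, and the intersection of $r$ and $s$ is just $r$, so their theorem does not apply. The new part of Theorem 3 is the pair of nested quartics.

**Non-negative rank.** Large gaps between rank and non-negative rank are known (Fiorini et al. 2015; Kwan, Sauermann and Zhao 2022). Those bounds concern a prescribed matrix or zero pattern. Here only signs are prescribed. The model chooses the difference $B-A$ itself, and may take it to be constant. Theorems 4 and 5 rule out every choice.

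**Other borrowed tools.** Hiding a bit in a parity is standard in secret sharing (Ishai, Sahai and Wagner 2003). Our averaging over $z$ is the symmetrization of Minsky and Papert (1969), and the choice of $u$ in Claim 1 is an isolation argument in the style of Klivans and Spielman (2001). The use of $\|\Pi\phi_h\|_\infty$ in Theorem 4 echoes the analysis of $\ell_1$ sampling by Cohen and Peng (2015). Theorem 5 uses range trees (Bentley 1980; Monier 1980) and barycentric spanners (Awerbuch and Kleinberg 2008). It is motivated by the low discrepancy of point–line comparisons (Hatami, Hosseini and Lovett 2022).

## Conclusion and Future Work

We measured the cost of a subsumption against the embedding that a KG would otherwise have. Non-negativity alone is cheap. Ordering the scores can cost exponentially for every linear model, so no convex set of legal embeddings is always efficient. The element-wise constraint of SimplE⁺ can add a further cost that brings it within logarithmic factors of a one-hot encoding of the tails.

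These results concern exact fitting of constructed worlds, and do not contradict the good performance of SimplE⁺ on benchmarks. Three questions remain open. Does Theorem 4 hold with $O(n)$ heads, which would make it nearly tight in the total number of entities? Can a constant SimplE size force a polynomial SimplE⁺ size? How do the costs change when a small fraction of triples may be misclassified?
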